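# A Glivenko–Cantelli theorem without tightness in Banach lattices of finite cotype

Claude

*Autonomous unpublished manuscript*

A separable Banach lattice has finite cotype if and only if it admits a translation-invariant metric for weak convergence in which the empirical measure of every independent sequence approaches the average measure almost surely. The expected distance can then be made $O(n^{-1/2})$, uniformly in the laws. Such metrics also exist on every separable Banach space of non-trivial type, and on no space without finite cotype. Four examples follow.

AMS Subj. Class.: 60F15, 60B10, 60B12, 46B42

Keywords: empirical measure, Lévy metric, tightness, cotype, strong law

## 1. The theorems

Throughout, $X_1,X_2,\ldots$ are independent random elements of a separable metric space $(S,d)$. Their laws $P_1,P_2,\ldots$ are arbitrary members of the set $\mathscr P(S)$ of Borel probability measures. Put

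$$\mathbb P_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \bar P_n=\frac1n\sum_{i=1}^nP_i .$$

For a finite signed measure $\mu$ let $\|\mu\|^*=\sup\{|\int f\,d\mu|:\|f\|_\infty+\|f\|_{\rm L}\le1\}$, where $\|f\|_{\rm L}$ is the Lipschitz constant. The metric $\beta(P,Q)=\|P-Q\|^*$ metrizes weak convergence, and

$$\tfrac12\int\min(1,d(x,y))\,dP(y)\le\beta(P,\delta_x)\le\int\min(2,d(x,y))\,dP(y).\tag{1}$$

Wellner [15] proved that $\beta(\mathbb P_n,\bar P_n)\to0$ a.s. when the averages are tight, and showed that without tightness this can fail even for $S=\mathbb R$. On the line, however, the failure is due to the metric. By a theorem of Shorack [14], quoted in [15], the Kolmogorov distance between $\mathbb P_n$ and $\bar P_n$ always tends to zero, and hence so does the Lévy distance. Call a metric $\lambda$ on $\mathscr P(S)$ a *GC metric* if $\lambda(\mathbb P_n,\bar P_n)\to0$ a.s. for every independent sequence. We ask which spaces have a GC metric that can take the place of Lévy's.

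Some link with the geometry of $S$ must be required. Otherwise one can make $S$ totally bounded by a change of $d$, and $\beta$ becomes a GC metric, as in [15, Example 1], at the price of confusing distant points. On a Banach space the natural requirement is translation invariance: $\lambda(P*\delta_a,Q*\delta_a)=\lambda(P,Q)$. On a general space we require only that $\lambda$ recognize degenerate sequences:

$$\lambda(Q_k,\delta_{x_k})\to0\iff\beta(Q_k,\delta_{x_k})\to0\qquad\text{for all }Q_k\in\mathscr P(S),\ x_k\in S.\tag{D}$$

Every translation-invariant metric for weak convergence satisfies (D), as is seen by shifting $x_k$ to $0$.

The closest earlier work concerns uniformity over a common law $P$. Dudley, Giné and Zinn [4] characterize the classes of functions for which the strong law is uniform in $P$. Metrics with this property are used in robust statistics; Zähle [16] treats the Lévy metric and a metric on locally compact spaces. Han, Hu and Long [7] obtain dimension-free rates on $\mathbb R^N$ under moment conditions. In infinite dimensions the usual device is the metric given by a bounded positive definite kernel; see [17]. But a kernel metric satisfying (D) embeds $S$ uniformly in Hilbert space, which is impossible for $c_0$ [6] and for $L_p$, $2<p<\infty$ [1]. We shall see that for $L_p$ other metrics succeed, while for $c_0$ none does.

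Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent random signs. A real Banach space has *type* $p\in(1,2]$ with constant $K$ if $\mathbf E\|\sum\varepsilon_ix_i\|\le K(\sum\|x_i\|^p)^{1/p}$ for all finite sequences. It has *finite cotype* if $(\sum\|x_i\|^q)^{1/q}\le{\rm const}\cdot\mathbf E\|\sum\varepsilon_ix_i\|$ for some $q<\infty$. By a theorem of Maurey [10, Th. 1.d.6 and Section 1.f], a Banach lattice of finite cotype has a constant $K$ such that

$$\mathbf E\Big\|\sum_{i=1}^n\varepsilon_ix_i\Big\|\le K\sqrt n\,\|u\|\qquad\text{whenever }|x_1|,\ldots,|x_n|\le u.\tag{2}$$

We take $K\ge1$. The letters $c,C$, with or without subscripts, denote positive absolute constants.

**Theorem 1.** *Let $S$ be a separable Banach space, and suppose that either*

(a) *$S$ is a Banach lattice of finite cotype, and $r_n=Kn^{-1/2}$ with $K$ as in (2); or*

(b) *$S$ has type $p\in(1,2]$ with constant $K$, and $r_n=Kn^{1/p-1}$.*

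*Then there is a complete translation-invariant metric $\lambda$ for weak convergence on $\mathscr P(S)$, with $\lambda\le\beta$ and $\lambda(P,\delta_x)\ge c_0\beta(P,\delta_x)$ for all $P,x$, such that for every independent sequence*

$$\mathbf E\lambda(\mathbb P_n,\bar P_n)\le Cr_n,\qquad \mathbf P\{\lambda(\mathbb P_n,\bar P_n)>Cr_n+s\}\le e^{-ns^2/2}\quad(s>0).\tag{3}$$

*In particular, $\lambda$ is a GC metric.*

**Proof.** We attach to each law a centre which can be estimated uniformly well. Two laws are then compared through their centres and, in a weak norm, through their recentred versions.

*Step 1: a centre for three points.* In case (a) let $t$ be the median,

$$t(x,y,z)=(x\wedge y)\vee(y\wedge z)\vee(z\wedge x)=(x\vee(y\wedge z))\wedge(y\vee z).$$

In case (b) let $t(x,y,z)=(x+y+z)/3$. In both cases $t$ is symmetric and 1-Lipschitz in each variable, $t(0,0,0)=0$, and $t(x+a,y+a,z+a)=t(x,y,z)+a$. In particular $\|t(x,y,z)\|\le\|x\|+\|y\|+\|z\|$.

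If $|I|\le n$, $0\le w_i\le1$, and $x_i,y,z$ have norm at most $\Delta$, then

$$\mathbf E\Big\|\frac1n\sum_{i\in I}\varepsilon_iw_i\,t(x_i,y,z)\Big\|\le2\Delta r_n.\tag{4}$$

In case (b) this follows from the definition of type. In case (a), $y\wedge z\le t(x_i,y,z)\le y\vee z$ whatever $x_i$ may be, so (2) applies with $u=|y|+|z|$.

*Step 2: a weak norm.* Let $a_1=0,a_2,\ldots$ be dense in $S$, and put $F_i=\{a_1,\ldots,a_i\}$, $F_0=\emptyset$. For an integer $j\ge1$ and a non-empty finite set $F$ of the $a_i$, let

$$g_{j,F}(x)=\tfrac12\big(j^{-1}-d(x,F)\big)^+ .$$

Each pair $(j,F)$ gives an increasing sequence of functions $\{g_{j,F\cup F_i}:i\ge0\}$. List these sequences as $\mathscr F_1,\mathscr F_2,\ldots$, beginning with that of $(1,\{0\})$, and set

$$\|\mu\|_0=\sum_{l\ge1}2^{-l}\sup_{f\in\mathscr F_l}\Big|\int f\,d\mu\Big|\le\|\mu\|^* .$$

Every $\|\cdot\|_0$-Cauchy sequence $\{Q_k\}$ of probability measures converges weakly. Indeed, for fixed $j$ and $k$ we have $2j\int g_{j,F_i}\,dQ_k\uparrow1$ as $i\to\infty$, and the Cauchy property makes this uniform in $k$. Thus, for every $j$ and $\eta>0$, one finite union of balls of radius $1/j$ has mass at least $1-\eta$ under all $Q_k$. Since $S$ is complete, $\{Q_k\}$ is tight. Any two limit points agree on all $g_{j,F}$. Let $F$ increase to the set of $a_i$ in a non-empty open set $U$, and then let $j\to\infty$. The limit points agree on $\bar U$, hence on all closed sets, and so coincide.

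Next, if $Y_i$, $i\in I$, are independent with laws $Q_i$ and $|I|\le n$, then

$$\mathbf E\Big\|\frac1n\sum_{i\in I}(\delta_{Y_i}-Q_i)\Big\|_0\le4n^{-1/2}.\tag{5}$$

To see this, symmetrize, which costs a factor 2, and write $f=\int_0^11_{\{f>s\}}\,ds$. Given $s$ and the $Y_i$, the sets $\{i:f(Y_i)>s\}$, $f\in\mathscr F_l$, are nested. Hence $\sup_f|\sum\varepsilon_i1_{\{f(Y_i)>s\}}|$ is at most the maximum modulus of a simple random walk of $|I|$ steps. Its mean is at most $2\sqrt n$ by Doob's inequality.

*Step 3: a centre for a law.* Fix an integer $R\ge1$, let $\varphi(x)=(1-\|x\|/R)^+$, and for $P\in\mathscr P(S)$ put

$$w_P(x)=\Big(2\int\varphi(x-y)\,dP(y)-1\Big)^+,\qquad A_P=\{w_P>0\},\qquad m_P=\int w_P\,dP .$$

Then $0\le w_P\le1$ and $\|w_P\|_{\rm L}\le2/R$. A ball of radius $R$ about a point of $A_P$ has $P$-measure greater than $\frac12$. Any two such balls meet, so $A_P$ has diameter at most $2R$. If $m_P>0$, define

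$$z_P=m_P^{-3}\int t\,d(w_PP)^3,\qquad \Phi_P=m_P^3\,\delta_{-z_P},$$

where the cube of a measure is its threefold product. If $m_P=0$, let $\Phi_P=0$. Translating $P$ by $a$ translates $\Phi_P$ by $-a$ and leaves $P*\Phi_P$ unchanged. Also $\Phi_{\delta_x}=\delta_{-x}$.

Fix $Q$. In estimating $\|\Phi_P-\Phi_Q\|^*$ we may translate both laws, so we assume that $A_Q$ is empty or contains $0$. Put

$$H(x,y,z)=w_Q(x)w_Q(y)w_Q(z)\,t(x,y,z),$$

$$e=\int|w_P-w_Q|\,d(P+Q)+\Big|\int w_Q\,d(P-Q)\Big| .$$

Note that $|m_P-m_Q|\le e$. We claim that

$$\|\Phi_P-\Phi_Q\|^*\le75R\,e+\Big\|\int H\,d(P^3-Q^3)\Big\|.\tag{6}$$

If $A_P\cap A_Q=\emptyset$, or if $m_Pm_Q=0$, then $m_P+m_Q\le e$ and (6) is clear. Otherwise $A_P\cup A_Q$ lies in the ball of radius $4R$ about $0$. On triples from this ball $\|t\|\le12R$, so $\|z_P\|\le12R$ and

$$\begin{aligned}\|\Phi_P-\Phi_Q\|^*&\le|m_P^3-m_Q^3|+m_Q^3\|z_P-z_Q\|\\&\le3(1+12R)e+\|m_P^3z_P-m_Q^3z_Q\|.\end{aligned}$$

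Here $m_Q^3z_Q=\int H\,dQ^3$. The measures $(w_PP)^3$ and $(w_QP)^3$ differ by at most $3e$ in total variation norm, so $\|m_P^3z_P-\int H\,dP^3\|\le36Re$. This proves (6).

Since $A_Q$ lies in the ball of radius $2R$ about $0$, we have $\|H\|\le6R$. Moreover $H$ is 13-Lipschitz in each variable. It suffices to check this when $x,y,z\in A_Q$ and $x'$ is arbitrary, and then

$$\|H(x,y,z)-H(x',y,z)\|\le6R\,|w_Q(x)-w_Q(x')|+\|x-x'\|\le13\|x-x'\| .$$

Applying linear functionals of norm one, and replacing $P$ by $Q$ in one variable at a time, we bound the last term of (6) by $3(6R+13)\beta(P,Q)$. Also $|w_P-w_Q|\le4\beta(P,Q)$, so $e\le11\beta(P,Q)$. Hence

$$\|\Phi_P-\Phi_Q\|^*\le CR\,\beta(P,Q).\tag{7}$$

*Step 4: estimating the centre.* We use (6), with $P=\mathbb P_n$ and $Q=\bar P_n$, to show that

$$\mathbf E\|\Phi_{\mathbb P_n}-\Phi_{\bar P_n}\|^*\le CRr_n.\tag{8}$$

The translation made in Step 3 and the function $H$ are not random. For fixed $x$, a variance bound gives $\mathbf E|w_P(x)-w_Q(x)|\le n^{-1/2}$. For $x=X_i$, remove the $i$th term from $\int\varphi(x-y)\,d(P-Q)(y)$ and condition on $X_i$; the bound becomes $n^{-1/2}+2/n$. One more variance bound, for $\int w_Q\,d(P-Q)$, gives $\mathbf Ee\le5n^{-1/2}\le5r_n$.

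For the other term of (6) we use a standard decoupling (cf. [2]). Given an ordered partition $(I_1,I_2,I_3)$ of $\{1,\ldots,n\}$, with empty parts allowed, let

$$\mu_j=\frac1n\sum_{i\in I_j}\delta_{X_i},\qquad \nu_j=\frac1n\sum_{i\in I_j}P_i .$$

A triple of distinct indices lies in $I_1\times I_2\times I_3$ for a fraction $1/27$ of the partitions. At most $3n^2$ triples have a repeated index. So, apart from a remainder of total variation at most $6/n$, the measure $P^3-Q^3$ is 27 times the average over partitions of

$$(\mu_1-\nu_1)\times\mu_2\times\mu_3+\nu_1\times(\mu_2-\nu_2)\times\mu_3+\nu_1\times\nu_2\times(\mu_3-\nu_3).$$

In each product the centred factor is independent of the other two, and these have mass at most one. For fixed $y,z$, symmetrization and (4) with $\Delta=2R$ give

$$\mathbf E\Big\|\int H(x,y,z)\,d(\mu_j-\nu_j)(x)\Big\|\le8Rr_n ,$$

since only points of $A_Q$ contribute. As $H$ is symmetric, the last term of (6) has mean at most $81\cdot8Rr_n+36R/n$. This proves (8).

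*Step 5: the metric.* Write $\Phi^R_P$ to show the dependence on $R$. Let $P^s$ be the law of $Y-Y'$, where $Y,Y'$ are independent with law $P$. Define

$$\Lambda(P,Q)=\|P^s-Q^s\|_0+\sum_{R\ge1}2^{-R}\Big(\|\Phi_P^R-\Phi_Q^R\|^*+\|P*\Phi_P^R-Q*\Phi_Q^R\|_0\Big).$$

This is a translation-invariant pseudometric. Convolution with a measure of mass at most one does not increase $\|\cdot\|^*$. Therefore $\|P^s-Q^s\|_0\le2\beta(P,Q)$ and

$$\|P*\Phi_P^R-Q*\Phi_Q^R\|_0\le\|\Phi_P^R-\Phi_Q^R\|^*+\|(P-Q)*\Phi_Q^R\|_0.\tag{9}$$

With (7) this gives $\Lambda\le C_1\beta$. We take $\lambda=\Lambda/C_1$.

Let $P=\mathbb P_n$ and $Q=\bar P_n$. The last term of (9) vanishes if $m_Q=0$. Otherwise its mean is at most $4n^{-1/2}$, by (5) for the variables $X_i-z_Q$. Decoupling as in Step 4 with two parts, and applying (5) to $X_i-y$ and to $y-X_i$ for fixed $y$, gives

$$\mathbf E\|P^s-Q^s\|_0\le32n^{-1/2}+2/n .$$

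Together with (8), these bounds prove the first part of (3). Since $\lambda\le\beta$, a change in one $X_i$ alters $\lambda(\mathbb P_n,\bar P_n)$ by at most $2/n$. The second part of (3) is then the bounded differences inequality [12], and a.s. convergence follows by Borel–Cantelli.

Next let $\{Q_k\}$ be $\Lambda$-Cauchy. By Step 2, $\{Q_k^s\}$ is tight. So for some $R$ we have $\int\varphi\,dQ_k^s\ge\frac34$, and hence $m_{Q_k}\ge\frac12$, for all $k$. The measures $\Phi^R_{Q_k}$ are $\|\cdot\|^*$-Cauchy, so their masses $m_{Q_k}^3$ converge to a positive limit and, by (1), the points $z_k=z_{Q_k}$ converge. It follows that

$$Q_k*\delta_{-z_k}=m_{Q_k}^{-3}\,Q_k*\Phi^R_{Q_k}$$

is $\|\cdot\|_0$-Cauchy, and so converges weakly. Thus $Q_k$ converges weakly, and therefore in $\Lambda$. This proves completeness. If $\Lambda(Q_k,Q)\to0$, the same argument for $Q_1,Q,Q_2,Q,\ldots$ shows that $Q_k\to Q$ weakly. So $\Lambda$ is a metric, and it metrizes weak convergence.

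Finally, let $\sigma=\iint\min(1,\|y-z\|)\,dP(y)\,dP(z)$. Since $g_{1,\{0\}}\in\mathscr F_1$, we have $\sigma\le4\|P^s-\delta_0\|_0\le4\Lambda(P,\delta_x)$. By (1) there is a $z$ with $\beta(P,\delta_z)\le2\sigma$. Then

$$\beta(\delta_z,\delta_x)=\Lambda(\delta_z,\delta_x)\le2C_1\sigma+\Lambda(P,\delta_x),$$

and so $\beta(P,\delta_x)\le(9+8C_1)\Lambda(P,\delta_x)$. ∎

On the line, the expected median of three observations is a trimmed L-moment [5]. Localization by balls holding a majority of the mass, used in Step 3, is familiar from robust estimation [8].

The converse rests on the following lemma. It combines an averaging over the lines of a grid, in the spirit of Enflo [6] and Mendel and Naor [13], with the second moment method for mixtures of alternatives [9].

**Lemma.** *For positive integers $m,n,N$ there is a finite family $\{Q_\theta\}$ of finitely supported laws on $[0,1]^N$, each supported within $\|\cdot\|_\infty$-distance $1/m$ of its mean $s_\theta$, with the following property.*

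*Let $\tau_\theta$ be points of a space with metric $\lambda$ such that $\lambda(\tau_\theta,\tau_{\theta'})\ge b$ whenever $\|s_\theta-s_{\theta'}\|_\infty=1$. Let $T$, with values in that space, be a function of $n$ independent observations from $Q_\theta$ and of a further independent, finitely valued variable whose law does not involve $\theta$. Then*

$$\max_\theta\mathbf E_\theta\lambda(T,\tau_\theta)\ge\frac b{192\,m}\min\Big\{1,\sqrt{\frac{\log(1+N)}n}\Big\}.$$

**Proof.** Call the left side $\alpha$. Put $M=\lceil(8n/\log(1+N))^{1/2}\rceil$, $L=2mM$ and $p_k=k^2/(2M^2)$.

Join $\delta_0$ to $\delta_1$ by a path of laws $q_0,\ldots,q_L$ as follows. From $\delta_{i/m}$ to $\delta_{(i+1)/m}$, pass through the laws on these two points which give the second point the masses

$$p_0,\ p_1,\ \ldots,\ p_M=\tfrac12,\ 1-p_{M-1},\ \ldots,\ 1-p_0 .$$

Direct each of these $2M$ steps away from the middle law. For a step directed from $q$ to $q'$ we have $q'\ll q$ and, for some $1\le k\le M$,

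$$\int\Big(\frac{dq'}{dq}\Big)^2dq=1+\frac{(p_k-p_{k-1})^2}{p_k(1-p_k)}\le1+\frac4{M^2}.\tag{10}$$

For $\theta\in\{0,\ldots,L\}^N$ let $Q_\theta=q_{\theta_1}\times\cdots\times q_{\theta_N}$. The edges of this grid inherit directions from the path. Give the edge from $\theta$ to $\theta'$ the length $\lambda(\tau_\theta,\tau_{\theta'})$. Each of the $N(L+1)^{N-1}$ lines parallel to an axis has total length at least $b$. So there is a vertex $\theta$ whose outgoing edges have total length at least $bN/(L+1)$.

At most two of these edges are parallel to any one axis; when there are two, keep the longer. We obtain neighbours $\theta^1,\theta^2,\ldots$, at most $N$ in number, which differ from $\theta$ in distinct coordinates. Their edge lengths, arranged so that $\Delta_1\ge\Delta_2\ge\cdots$, satisfy

$$\sum_k\Delta_k\ge\frac{bN}{2(L+1)}.\tag{11}$$

Let $Z_j$ be the likelihood ratio of the sample under $\theta^j$ with respect to $\theta$. Under $\theta$ the $Z_j$ are independent, because they involve different coordinates. They have mean one, and by (10) their variances are at most $\exp(4n/M^2)-1\le\sqrt N$.

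Fix $k$, and put $Z=(Z_1+\cdots+Z_k)/k$ and $U=\lambda(T,\tau_\theta)$. For $j\le k$ we have $\lambda(T,\tau_{\theta^j})\ge(\Delta_k-U)^+$. Therefore

$$2\alpha\ge\mathbf E_\theta\big[U+Z(\Delta_k-U)^+\big]\ge\Delta_k\,\mathbf E_\theta\frac Z{1+Z}\ge\frac{\Delta_k}{1+\mathbf E_\theta Z^2}\ge\frac{\Delta_k}{2+\sqrt N/k}.$$

The second inequality uses $\min(1,Z)\ge Z/(1+Z)$, and the third is Cauchy–Schwarz. Since $\sum_{k\le N}1/k\le2\sqrt N$, summation gives $\sum\Delta_k\le8\alpha N$. By (11),

$$\alpha\ge\frac b{16(L+1)}\ge\frac b{48mM}.$$

It remains to note that $M\le4\max\{1,(n/\log(1+N))^{1/2}\}$. ∎

Say that $S$ *contains cubes* if there are maps $\iota_N:[0,1]^N\to S$, $N\ge1$, a number $\eta>0$, and a non-decreasing function $\omega$ with $\omega(0+)=0$, such that for all $N,s,s'$,

$$d(\iota_Ns,\iota_Ns')\le\omega(\|s-s'\|_\infty),\qquad d(\iota_Ns,\iota_Ns')\ge\eta\quad\text{if }\|s-s'\|_\infty=1 .$$

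By the Maurey–Pisier theorem [11], a Banach space without finite cotype admits, for every $N$, a linear map on $\mathbb R^N$ with $\frac12\|s\|_\infty\le\|\iota_Ns\|\le\|s\|_\infty$. Its unit ball therefore contains cubes.

**Theorem 2.** *Suppose that $S$ contains cubes, and let $\lambda$ be any metric on $\mathscr P(S)$ satisfying* (D). *Then there are independent, finitely valued $X_1,X_2,\ldots$ for which $\lambda(\mathbb P_n,\bar P_n)$ does not tend to zero in probability. The same holds with $\mathbb P_n$ replaced by any prescribed sequence of estimators $T_n(X_1,\ldots,X_n)\in\mathscr P(S)$.*

**Proof.** Replacing $\lambda$ by $\min(1,\lambda)$, we may assume that $\lambda\le1$. By (D) and (1) there are $b,\gamma>0$ such that

$$\lambda(\delta_x,\delta_y)\ge3b\ \text{ if }d(x,y)\ge\eta,\qquad \lambda(Q,\delta_x)\le b\ \text{ if }\beta(Q,\delta_x)\le\gamma .$$

Choose $m$ with $2/m+\omega(1/m)\le\gamma$.

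Let $P_1$ be a point mass, and suppose that finitely supported laws $P_1,\ldots,P_k$ have been chosen. Take the family of the Lemma with $n=mk$ and $\log(1+N)\ge n$, and put

$$\tau_\theta=\frac{P_1+\cdots+P_k+n\,Q_\theta\circ\iota_N^{-1}}{k+n}.$$

By (1), $\beta(\tau_\theta,\delta_{\iota_Ns_\theta})\le\gamma$. Hence $\lambda(\tau_\theta,\tau_{\theta'})\ge b$ when $\|s_\theta-s_{\theta'}\|_\infty=1$.

Apply the Lemma to $T_{k+n}$, with $(X_1,\ldots,X_k)$ as the further variable. It yields a $\theta$ such that the choice $P_{k+1}=\cdots=P_{k+n}=Q_\theta\circ\iota_N^{-1}$ gives

$$\mathbf E\lambda(T_{k+n},\bar P_{k+n})\ge\frac b{192\,m}.$$

Repeating the construction gives this bound at infinitely many sample sizes. Since $\lambda\le1$, convergence in probability fails. ∎

**Corollary.** *For a separable Banach lattice $S$ the following are equivalent:*

(i) *$S$ has finite cotype;*

(ii) *some translation-invariant metric for weak convergence is a GC metric;*

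(iii) *some metric satisfying* (D) *is a GC metric.*

*When they hold, the metric in* (ii) *can be chosen complete, with $\mathbf E\lambda(\mathbb P_n,\bar P_n)=O(n^{-1/2})$ uniformly in the laws.*

**Proof.** Theorem 1 shows that (i) implies (ii) and the last assertion. We saw after (D) that (ii) implies (iii). If (i) fails, then $S$ contains cubes, and Theorem 2 excludes (iii). ∎

Properties (ii) and (iii) pass to closed subspaces and to equivalent norms. So the Corollary also covers every space with an unconditional basis. Since (3) concerns one $n$ at a time, Theorem 1, like Shorack's theorem, applies to triangular arrays which are independent within rows.

## 2. Remarks and examples

With a suitable invariant metric, then, tightness can be dispensed with in $L_p[0,1]$ for every $1\le p<\infty$. In $C[0,1]$ and $c_0$ it cannot, even for variables in the unit ball. Example 1 shows why medians are used in place of means. Example 2 shows that in $\ell_p^N$ the bound of Theorem 1 has the best possible order in $n$, $p$ and $N$ together. Example 3 applies Theorem 2 to two non-linear spaces. Example 4, which relies on a recent preprint, shows that the lattice hypothesis cannot be omitted from the Corollary.

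We do not have a necessary and sufficient condition for general Banach spaces. The trace class, for instance, is not decided here.

**Example 1.** Let $S=\ell_1$ and $X_n=\varepsilon_ne_n$, where the $e_n$ are the unit vectors. The function $\frac12\min(1,d(\cdot,\{X_1,\ldots,X_n\}))$ shows that $\beta(\mathbb P_n,\bar P_n)\ge\frac14$ for all $n$. The means of $\mathbb P_n$ and $\bar P_n$ also stay at distance 1, so the mean cannot serve as a centre. On the other hand, the median of any three distinct observations is $0$. Theorem 1(a) applies with $K=1$.

**Example 2.** Let $S=\ell_p^N$, $1\le p\le\infty$, and fix $0<\kappa\le c_0$. Consider all metrics $\lambda$ for weak convergence which are normalized by

$$\kappa\,\beta(P,\delta_x)\le\lambda(P,\delta_x)\le\beta(P,\delta_x)\qquad\text{for all }P,x.$$

With $\psi=\min\{1,(\min\{p,\log(1+N)\}/n)^{1/2}\}$, we have

$$c\kappa^2\psi\le\inf_\lambda\ \sup_{P_1,\ldots,P_n}\mathbf E\lambda(\mathbb P_n,\bar P_n)\le C\psi .$$

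For comparison, $\beta$ itself gives the order $n^{-1/N}$ for the uniform law on a cube when $N\ge3$ [3].

For the upper bound, Khintchine's inequality gives (2) with $K=\sqrt p$ when $p<\infty$. Also, if $|x_i|\le u$, then

$$\Big\|\sum_i\varepsilon_ix_i\Big\|\le\|u\|\max_{j:\,u(j)>0}\Big|\sum_i\varepsilon_i\frac{x_i(j)}{u(j)}\Big|,$$

and the maximum has mean at most $(2n\log2N)^{1/2}$. So (2) holds with $K=(2\log2N)^{1/2}$ as well. Now use Theorem 1 and $\lambda\le2$.

For the lower bound let $N'=\min(N,\lfloor2^p\rfloor)$, with $N'=N$ if $p=\infty$. Define $\iota s=\frac12(s,0,\ldots,0)$ for $s\in\mathbb R^{N'}$, so that $\frac12\|s\|_\infty\le\|\iota s\|_p\le\|s\|_\infty$. Use the Lemma in dimension $N'$, with $m=\lceil16/\kappa\rceil$ and $\tau_\theta=Q_\theta\circ\iota^{-1}$. By (1) its hypothesis holds with $b=\kappa/4-2/m\ge\kappa/8$. Finally, $\log(1+N')\ge\min\{\log(1+N),p\log2\}$. This lower bound uses only identically distributed variables, and it holds for every estimator.

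**Example 3.** Let $S=D[0,1]$ with the Skorohod $J_1$ metric. Let $\iota_Ns$ be the step function equal to $3j+s_j$ on $[(j-1)/N,j/N)$, $1\le j\le N$, and continuous at 1. The identity time change gives $d(\iota_Ns,\iota_Ns')\le\|s-s'\|_\infty$. Time changes preserve the range of a function, and $3j+s_j$ is at distance $|s_j-s_j'|$ from the range of $\iota_Ns'$. So $\iota_N$ is an isometry, and by Theorem 2 no GC metric on $\mathscr P(S)$ satisfies (D). Taking ranges gives the same conclusion for random compact subsets of the line under the Hausdorff metric.

**Example 4.** According to the preprint [18], there is a Banach space of finite cotype into which every separable metric space embeds uniformly, that is, by a uniformly continuous map with uniformly continuous inverse. Nothing else in this note depends on that result. Let $S$ be the closed linear span of the image of $c_0$ under such an embedding. Then $S$ is separable, has finite cotype, and contains cubes. By Theorem 2, no translation-invariant metric for weak convergence on $\mathscr P(S)$ is a GC metric.
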